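# Rounds of Feedback in Imitation Learning: The Complexity of the Goldilocks Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy with one-step error $\epsilon$ can make $T^2\epsilon$ mistakes over a horizon $T$. Interactive imitation reduces this to $O(T\epsilon)$, at the price of returning to the expert many times. Spencer et al. (2021) proposed that when the learner-expert density ratio is bounded, which they call the Goldilocks regime, cached demonstrations and a simulator can replace this interaction. We determine how much interaction the regime needs.

Cached demonstrations do not suffice. Even with a polynomially bounded ratio, error $O(T\epsilon)$ can require exponentially many demonstrations and simulator rollouts. Coverage does, however, remove almost all of the interaction. For every fixed $\delta\in(0,1)$, we obtain error $T^{1+\delta}\epsilon$ from polynomially many episodes and polylogarithmically many rounds of expert feedback. Our algorithm uses no density ratio estimate, value function class or model of the dynamics. With quasi-polynomially many episodes, $\Theta(\log T/\log\log T)$ rounds are necessary and sufficient. Without coverage, the same error takes $\tilde\Theta(T^{1-\delta})$ rounds.

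## 1 Introduction

Imitation learning fits a controller to the decisions of an expert. Once deployed, the controller determines its own future inputs, so each retraining changes the distribution on which it must be accurate.

Consider a team improving a driving policy. It collects drives, sends them for annotation and retrains. The new policy handles a merge well and therefore reaches situations that the old one never saw, so the team must collect again. Adding cars enlarges a batch, but successive batches must wait for one another. The number of these *rounds* is what separates interactive methods such as DAgger (Ross et al., 2011) from behavior cloning.

Spencer et al. (2021) divided imitation problems into three regimes. In the *Easy* regime the policy class contains the expert. In the *Hard* regime it does not, and the learner can leave the expert's support. In the *Goldilocks* regime the class is misspecified, but the expert covers the learner's states. They asked whether error linear in the horizon is possible without further expert queries, and gave algorithms that achieve it under additional hypotheses. We ask what coverage alone provides.

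The main idea is that coverage allows training to proceed in parallel across time. The expert supplies representative starting states for every time interval. On each interval, we learn to predict most of an accurate policy's actions from a few of them. Only the unpredicted actions need sequential training. Repeating this on longer and longer intervals multiplies the manageable horizon at each stage.

We make three contributions.

1. We give an algorithm, RELAY, that comes within a factor $T^\delta$ of DAgger's guarantee in the Goldilocks regime, using polylogarithmically many rounds (Theorem 3).
2. We prove a lower bound for that regime which is tight at quasi-polynomial sample sizes. Its one-round case rules out learning from cached demonstrations and rollouts alone (Theorem 2).
3. We show that the saving is due to coverage, since the Hard regime needs polynomially many rounds (Theorem 1).

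The number of rounds needed for error $T^{1+\delta}\epsilon$ is as follows. The first row is known, and the other two are Corollary 4.

| Regime | Polynomially many episodes | Quasi-polynomially many episodes |
|---|---|---|
| Easy | $1$ | $1$ |
| Goldilocks | between $\Omega(\log T/\log\log T)$ and $(\log T)^{O(1/\delta)}$ | $\Theta(\log T/\log\log T)$ |
| Hard | $\tilde\Theta(T^{1-\delta})$ | $\tilde\Theta(T^{1-\delta})$ |

## 2 Preliminaries: The Round Problem

We work in a finite episodic Markov decision process (MDP) with horizon $T\ge2$, states $\mathcal S$ that include the time step, and actions $\mathcal A$, where $A=|\mathcal A|\ge 2$. The dynamics and the deterministic expert $\pi^*$ are unknown. We call $y_t=\pi^*(s_t)$ the *label* at time $t$. The learner knows a finite class $\Pi$ of maps $\theta:\mathcal S\to\mathcal A$.

A *policy* may be randomized and history dependent. We write $\rho^t_\pi$ for the law of $s_t$ under $\pi$, and define

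$$
M(\pi)=\mathbb E_\pi\sum_{t=1}^T\mathbf 1\{a_t\ne y_t\},\qquad
\mathrm{opt}(\pi)=\min_{\theta\in\Pi}\mathbb E_\pi\sum_{t=1}^T\mathbf 1\{\theta(s_t)\ne y_t\}.
$$

The first quantity is the on-policy mismatch advocated by Spencer et al. The second is a benchmark of the kind used for DAgger: the best error in the class on the learner's own states.

If the expert's disadvantage function is at most $u$, the performance difference lemma (Kakade and Langford, 2002) bounds the excess cost of $\pi$ by $uM(\pi)$. For the cost $\mathbf 1\{a\ne\pi^*(s)\}$, equality holds with $u=1$. Both our upper and our lower bounds therefore apply to excess cost.

We use two conditions.

- **(A1) Misspecification $\epsilon$.** Some $\theta\in\Pi$ satisfies $\mathbb P_\pi(\theta(s_t)\ne y_t)\le\epsilon$ for every policy $\pi$ and every $t$.
- **(A2) Density ratio $C$.** For every policy $\pi$ and all $t,s$, we have $\rho_\pi^t(s)\le C\rho^t_{\pi^*}(s)$.

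**Rounds.** An $(R,N)$-*learner* runs at most $N$ episodes from the initial distribution and then returns a policy $\hat\pi$. It sees states as they occur and may adapt to them freely. At each training step it chooses a map $\phi_t:\mathcal A\to\mathcal A$, and the environment executes $\phi_t(y_t)$. It can thus act on its own, hand control to the expert, or perturb the expert's action.

Labels are not seen immediately. At $R$ moments between episodes, chosen by the learner, all labels collected so far are *released*. Round $j$ is the period ending with release $j$.

Cached demonstrations, followed by any adaptive use of a rollout simulator, form a special case of $R=1$. Under (A1), behavior cloning achieves error $O(T^2\epsilon)$ in one round, and forward training achieves $O(T\epsilon)$ in $T$ rounds (Ross and Bagnell, 2010).

**Problem 1.** *How many rounds are needed for error nearly linear in the horizon, and how does the answer depend on (A2)?*

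## 3 Earlier Work on Simulators, Coverage and Interaction

The ALICE guarantees of Spencer et al. (2021) are conditional. They assume an accurate density ratio estimate, or one-step recoverability together with a nearly Bellman complete class of moments. Our lower bound does not contradict these guarantees. It shows that their hypotheses cannot in general be secured from coverage and a subexponential amount of data.

Exact knowledge of the dynamics is a stronger resource than rollouts. It reduces compounding in tabular problems (Rajaraman et al., 2020) and under misspecification (Espinosa-Dice et al., 2025). The latter work also treats expert resets under a policy completeness assumption. Other work studies the statistical value of interaction (Rajaraman et al., 2021; Foster et al., 2024) and the effects of misspecification (Rohatgi et al., 2025; Zhang et al., 2026).

The closest work on our question is Li and Zhang (2022), who treat rounds as a resource in misspecified imitation. They obtain per-step regret $\eta$ in $O(1/\eta)$ rounds. For our target and $\epsilon\le1/T$, that count is polynomial in $T$. Standard analyses under coverage (Xie et al., 2023) use a number of policy updates polynomial in $C$. Our round count depends on $C$ only through $\log C$. In reinforcement learning, Huang et al. (2022) prove deployment lower bounds that grow with the horizon, similar in spirit to Theorem 1.

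Several of our ingredients are classical:

- forward training (Ross and Bagnell, 2010);
- the halving argument (see Littlestone and Warmuth, 1994);
- random label checks (Cesa-Bianchi et al., 2005);
- multiplicative weights for solving games (Freund and Schapire, 1999);
- reuse of randomly generated trajectories (Kearns et al., 1999).

The recursion over intervals resembles pointer jumping in parallel algorithms. Our lower bounds borrow combination locks with randomly encoded states and decoys from agnostic reinforcement learning (Krishnamurthy et al., 2025).

## 4 The Spectrum of Round Complexity

Throughout, $k=\lceil 8\ln(4NT)\rceil$.

### 4.1 The Easy Regime: One Round

If $\pi^*\in\Pi$, a policy consistent with $N$ demonstrations has expected mismatch $O(T\log(2|\Pi|)/N)$ (Foster et al., 2024). A polynomial increase in data replaces interaction.

### 4.2 The Hard Regime: Rounds Add

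Without coverage, each round extends the manageable horizon by a roughly fixed amount.

**Theorem 1 (Hard regime).** *Let $0<\epsilon\le1/T$ and $1\le R\le T$.*

*(a) Under (A1), some learner with $R$ rounds and $O(R\epsilon^{-2}\log(2|\Pi|))$ episodes achieves $\mathbb E M(\hat\pi)\le T(\lceil T/R\rceil+1)\epsilon$.*

*(b) For every $N$ there is a family of instances satisfying (A1), with $A=2$ and $\log_2|\Pi|\le T^2$, on which every $(R,N)$-learner has worst-case error*

$$\mathbb E M(\hat\pi)\ge \frac{T^2\epsilon}{256\,Rk}.$$

*Proof.* See Appendix A.6.

### 4.3 The Goldilocks Regime: Rounds Multiply

Under coverage, the factor $Rk$ is replaced by an exponential in $R$.

**Theorem 2 (Goldilocks lower bound).** *Let $0<\epsilon\le1/T$ and $R,N\ge1$. There is a family of instances satisfying (A1) and (A2), with $C=32T^5$, $A=2$ and $\log_2|\Pi|\le T$, on which every $(R,N)$-learner has worst-case error*

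$$\mathbb E M(\hat\pi)\ge \frac{T^2\epsilon}{64\,(16k)^R}.$$

*Proof.* See Appendix A.5.

For $R=1$, error $O(T\epsilon)$ requires $N=e^{\Omega(T)}$. With sample access to the simulator, the question of Spencer et al. therefore has a negative answer in the worst case. Our main result shows that a few rounds overcome this obstacle.

**Theorem 3 (RELAY).** *Assume (A2). Let $\epsilon\in(0,1]$, let $D,h\ge1$ be integers with $D\le T$, and put*

$$w=\lceil T^{1/D}\rceil,\qquad \Lambda=\lceil\log_2(4CT/\epsilon)\rceil .$$

*RELAY uses*

$$R=D\left\lceil\frac{w\Lambda^2+1}{h}\right\rceil \text{ rounds and }\ N=(TA+1)^{h-1}\,\mathrm{poly}(C,T,A,1/\epsilon)\log(2|\Pi|)\ \text{ episodes.}$$

*It returns a policy with*

$$\mathbb E M(\hat\pi)\le 4(2\Lambda+1)^{D-1}\big(\mathbb E\,\mathrm{opt}(\hat\pi)+T\epsilon\big).$$

*Under (A1), this is at most $8(2\Lambda+1)^{D-1}T\epsilon$.*

*Proof.* See Section 5 and Appendix A.3.

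The proof uses (A2) only for the returned policy. That policy needs neither the expert nor a simulator at deployment.

**Corollary 4 (Round complexity).** *Fix $\delta\in(0,1)$ and $c\ge6$, and let $T\to\infty$. Consider instances satisfying (A1) with $T^{-c}\le\epsilon\le1/T$ and $A,\log_2|\Pi|\le T^c$. In the Goldilocks regime, also assume (A2) with $C=T^c$. Let $R^*$ be the fewest rounds that guarantee $\mathbb EM(\hat\pi)\le T^{1+\delta}\epsilon$ from $N$ episodes.*

1. *If $N$ is a sufficiently large polynomial in $T$, the Goldilocks regime has $\Omega(\log T/\log\log T)\le R^*\le(\log T)^{O(1/\delta)}$.*
2. *If $N=\exp((\log T)^a)$ for a fixed $a>3+2/\delta$, it has $R^*=\Theta(\log T/\log\log T)$.*
3. *For either budget, the Hard regime has $R^*=\tilde\Theta(T^{1-\delta})$.*
4. *For each fixed $R$, a budget with $\log N=\tilde\Theta(T^{1/R})$ is necessary and sufficient for error $\tilde O(T\epsilon)$ in the Goldilocks regime.*

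*Tildes hide powers of $\log T$.*

*Proof.* See Appendix A.7.

## 5 Approach

### 5.1 Forward Training by Messages

Forward training spends one round per step, because every new decision may change the later states. We place a device between the policy and the environment that limits how often this can happen.

**Definition (Relay).** A *relay* is a randomized device that operates on a time interval. At each step it receives the state $s_t$ and a *request* $z_t\in\mathcal A$. It first produces a *message* in $\mathcal A\cup\{\bot\}$, where $\bot$ is a blank. Its *decoder* then computes the action from the states, messages and coins so far, without seeing the requests. A relay is *$J$-sparse* if it never sends more than $J$ nonblank messages. On message strings that cannot arise, the decoder acts arbitrarily.

Fix a relay that starts at time $\tau$, with the expert in control before $\tau$. An episode is in *cell* $(i,t)$ if exactly $i$ nonblank messages were sent before step $t$. There are at most $T^2$ cells, which we order first by $i$ and then by $t$.

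A *driver* has one randomized rule per cell for choosing the request, and does not see labels. A *sample* of cell $(i,t)$ comes from an independent episode. It is the labeled history through $(s_t,y_t)$ if the episode enters the cell, and a null symbol otherwise. Its law depends only on the rules of earlier cells.

**Lemma 5 (Batching).** *Consider a $J$-sparse relay and a procedure that chooses the driver's rules in order, each from $n$ independent samples of its cell. Except with probability $\beta$, the procedure can be carried out exactly in $\lceil(J+1)/h\rceil$ rounds, using $O(nT^2(TA+1)^{h-1}\log(nT/\beta))$ episodes.*

*Proof.* See Appendix A.1.

### 5.2 Filters That Predict Accurate Policies

To make a relay sparse, we predict its requests. A *filter* with rate $p$ sits above a given relay and supplies that relay's requests. It maintains a set $V$, initially $\Pi$, and a number $W$, initially $1$.

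At step $t$, the rule of the current cell gives a distribution $\kappa_t$ on $\mathcal A$, as a function of $s_t$ and $V$. The *guess* $g_t$ is a mode of $\kappa_t$, with ties broken in a fixed order. The filter then tosses a fresh coin.

- With probability $1-p$, it outputs $g_t$.
- With probability $p$, it *checks*. It reads a symbol $o_t$, outputs $o_t$, and sets
$$W\leftarrow W/\kappa_t(o_t),\qquad V\leftarrow\{\theta\in V:\theta(s_t)=o_t\}.$$

The filter *expires* after the first step at which $W\ge2^\Lambda$. A check with $o_t\ne g_t$ is a *correction*. Each correction at least doubles $W$, so a filter makes at most $\Lambda$ corrections.

We use three sources for the symbol $o_t$.

- In deployment, it is a request from above.
- In the *expert-fed* filter, used only in the analysis, it is $y_t$.
- In the *self-fed* filter, used for training, it is drawn from $\kappa_t$.

The self-fed filter needs no labels, so it is a driver. After expiry we let it output a fixed action.

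**Lemma 6 (Filter training).** *For any relay starting at $\tau$ and any rate $p$, the rules can be chosen cell by cell, from $n=\mathrm{poly}(2^\Lambda,T,A)\log(2|\Pi|)$ self-fed samples each, so that*

$$\mathbb E\max_{\theta\in\Pi}\ \mathbb P_{s_\tau\sim\rho^\tau_{\pi^*}}\big(\text{the expert-fed filter expires with }\theta\in V\big)\le2^{1-\Lambda}.$$

*The outer expectation is over training.*

*Proof.* See Appendix A.2.

Consequently, a filter rarely expires unless one of its checks meets an error, either in the request or in the benchmark policy. Coverage transfers this property to the learner's own states.

### 5.3 Stacking Relays

Let $L=\lceil\log_2T\rceil$, so that $L\le\Lambda$. All intervals are cut off at time $T$.

A *level-$0$ relay* lasts one step. It sends its request as the message and executes it. A *level-$d$ chain* consists of $w$ consecutive level-$d$ relays.

For $d\ge1$, a *level-$d$ relay* lasts $w^d$ steps and runs through *epochs* $j=0,1,\dots,L$. An epoch beginning at time $\tau$ starts a fresh level-$(d-1)$ chain at $\tau$.

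- If $j<L$, the epoch drives this chain with a fresh filter $F_{d,\tau,j}$ of rate $2^{-j}$, whose checks read the relay's requests. When the filter expires, the chain is discarded and epoch $j+1$ begins at the next step.
- Epoch $L$ sends a fixed guess to its chain and never checks.

The relay's message is $o_t$ at a correction and blank otherwise. The messages, states and coins determine every filter output, and hence every action. So each relay is $\Lambda^2$-sparse, and each chain is itself a $w\Lambda^2$-sparse relay.

> **Algorithm 1: RELAY**
>
> 1. For $d=1,\dots,D-1$: in parallel for all $\tau\le T$ and $j<L$, train $F_{d,\tau,j}$ above the level-$(d-1)$ chain starting at $\tau$, using Lemmas 5 and 6.
> 2. Train a driver for the level-$(D-1)$ chain starting at time $1$, using Lemma 5. In each cell, request $\theta(s_t)$ for the $\theta\in\Pi$ with the fewest errors $\theta(s_t)\ne y_t$ on that cell's samples.
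> 3. Return this driver composed with its chain.

Since $w^D\ge T$, the last chain covers the episode. The running time is polynomial in $N$ and $|\Pi|$.

## 6 Hard Instances and Benchmarks

Spencer et al. called for problems with adequate coverage and adjustable difficulty. Our lower bounds give such a family, with difficulty measured in rounds. We describe the instances using hidden variables, and Appendix A.4 converts them to fully observed MDPs. Actions are binary, and all secret bits are independent and uniform. Idle steps have label $0$.

**Exams.** An *exam* is a time interval with a secret bit $b$. It is visibly *open* or *closed*. A closed exam has label $0$ throughout. An open exam has label $b$, except at one uniformly random hidden step, the *probe*, whose label is a fresh fair coin. Probes and coins are redrawn in each episode.

The exam is *passed* if it is open and the action at the probe equals $b$. Actions at other steps have no effect. The expert passes an open exam only half the time, whereas a learner that knows $b$ can always pass. Accurate imitation can therefore lead to states that the expert rarely visits.

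**The ladder.** Let $B=\lfloor T/(2Rk)\rfloor$. With probability $2B\epsilon$ an episode is a *main* episode, and otherwise it is idle. A main episode has $2R$ stages, each consisting of $k$ open exams of length $B$, followed by idle steps.

There are visible tracks $1,\dots,R+1$, with a separate secret bit for each exam on each track. The episode begins on track $1$. If it passes at least $3k/4$ exams of a stage, it then moves up one track, unless it is already at the top.

**The tree.** Let $B=\lfloor T/((R+1)k^R)\rfloor$. Take a complete $k$-ary tree with leaves at height $1$ and root at height $R+1$. A node $v$ at height $j$ has an exam of length $Bk^{j-1}$ and a secret bit $b_v$. The exams are scheduled in post-order, followed by idle steps.

With probability $B\epsilon$, an episode is a *main* episode and follows this schedule. Leaves are open. An internal node is open exactly when at least $3k/4$ of its children were passed.

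To obtain coverage, we add decoys. During the exam of $v$, an *active* hidden state consists of:

- the time, open flag, probe time, probe coin and pass flag of $v$, and a *sign* $\sigma_v\in\{0,1\}$;
- for each proper ancestor $u$, its count of passed children (capped at $k$), a sign $\sigma_u$ and a *flip bit*.

The sign changes a node's non-probe label, when open, to $b_v\oplus\sigma_v$. A flip bit equal to $1$ reverses the decision to open the node. The count, sign and flip bit of a node are set to zero when its subtree begins.

With probability $\epsilon/2$, an episode is a *background* episode. It idles until a uniformly random time in the schedule, enters a uniformly random active state for that time, and then follows the same dynamics. All remaining episodes are idle. Only the time, whether the episode is active, and the open flag are visible.

In both constructions, $\Pi$ has one policy for each assignment of the secret bits. That policy plays the assigned bit in an open exam and $0$ elsewhere.

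## 7 Discussion

The three regimes differ sharply in how often the learner must return to the expert. A bounded density ratio does not eliminate interaction, but it reduces the number of rounds from polynomial to polylogarithmic.

Several questions remain. With polylogarithmically many rounds we reach $T^{1+\delta}\epsilon$, and we do not know whether $O(T\epsilon)$ is possible. At polynomial sample sizes, our bounds on rounds differ by powers of $\log T$. RELAY enumerates $\Pi$, so an oracle-efficient version is open. Finally, Theorem 2 uses a polynomially large $C$ and a state space larger than the sample budget. It does not cover known dynamics, resets to earlier states, or data collectors that remember labels within a round.

## A Appendix

### A.1 Proof of Lemma 5 (Batching)

For $r=0,1,\dots$, one round handles the cells with $rh\le i<(r+1)h$. The rules for $i<rh$ are already known. Let $U$ be the set of strings in $(\mathcal A\cup\{\bot\})^T$ with at most $h-1$ nonblank entries, so that $|U|\le(TA+1)^{h-1}$.

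To collect an episode, draw $u$ uniformly from $U$ and let the expert drive before $\tau$. Run the driver and the relay until $rh$ nonblank messages have been sent. This uses only known rules. At every later step $t'$, give the decoder the message $u_{t'}$. Release the labels once all episodes of the round have been collected.

Now process the cells in order. For cell $(i,t)$, take an unused episode and fix all its randomness except $u$. This consists of the coins of the driver and the relay, the initial state, and an independent successor for each state-action pair.

This randomness defines a *true run*, in which the driver keeps following its rules. Stop the true run when it reaches $(s_t,y_t)$ or produces nonblank message number $i+1$, whichever comes first. It uses only rules of earlier cells, and it determines an exact sample of cell $(i,t)$.

Let $u^*\in U$ contain the true run's nonblank messages numbered $rh+1,\dots,i$, as far as they exist, at their time steps. Its other entries are blank. Since $u$ is independent of the true run, the event $u=u^*$ has probability $1/|U|$ and is independent of that run. On this event, the recorded episode contains the true run's states and labels.

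The learner can test the event by replaying the driver and the relay on the recorded states. The two runs share their states up to and including the first step at which their messages differ. At that step, either the true run has stopped, in which case $u^*$ is known, or the difference shows that $u\ne u^*$.

Accepted episodes therefore give exact independent samples. Reserve $\lceil|U|\ln(nT^2/\beta)\rceil$ episodes for each of the at most $nT^2$ samples. The probability that some sample has no accepted episode is at most $\beta$. ∎

### A.2 Proof of Lemma 6 (Filter Training)

**One cell.** Put $\lambda=4^{-\Lambda}/(4T^2)$. For a distribution $q$ on $\Pi$, define the rule

$$\kappa_q(a\mid s,V)=(1-\lambda)\,q\big(\theta(s)=a\mid\theta\in V\big)+\lambda/A,$$

and take it to be uniform if $q(V)=0$.

Call a sample $H$ *valid* if it is not null, the filter has not expired, and all its earlier checks had $o_{t'}=y_{t'}$. With $W$ and $V$ taken before step $t$, define

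$$f(\kappa,\theta;H)=\mathbf 1\{H\text{ valid},\ \theta\in V\}\;W^2\left(\frac{\mathbf 1\{\theta(s_t)=y_t\}}{\kappa(y_t\mid s_t,V)}-1\right).$$

Let $\bar f(\kappa,\theta)$ be its expectation over $H$. For the rules $\kappa_q$ we have $|f|\le G:=4^\Lambda A/\lambda$. Moreover, for every $q$ and every $H$,

$$\mathbb E_{\theta\sim q}f(\kappa_q,\theta;H)\le4^\Lambda\Big(\frac1{1-\lambda}-1\Big)\le\frac1{2T^2}.\tag{1}$$

Given samples $H_1,\dots,H_n$, run exponential weights on $\Pi$. At iteration $m$, the current distribution is $q_m$ and the gain of $\theta$ is $f(\kappa_{q_m},\theta;H_m)$. For any sequence of gains in $[-G,G]$, tuned exponential weights has average regret at most $\Delta:=G\sqrt{2\ln|\Pi|/n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (1),

$$\max_\theta\frac1n\sum_m f(\kappa_{q_m},\theta;H_m)\le\frac1{2T^2}+\Delta.$$

For each $\theta$, the terms $\bar f(\kappa_{q_m},\theta)-f(\kappa_{q_m},\theta;H_m)$ are martingale differences with conditional range at most $2G$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables bound the expected maximum of their averages over $\theta$ by $\Delta$.

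Choose $\kappa=\frac1n\sum_m\kappa_{q_m}$ as the cell's rule. Since $f$ is convex in $\kappa$, taking $n\ge32G^2T^4\ln(2|\Pi|)$ gives

$$\mathbb E\max_\theta\bar f(\kappa,\theta)\le\frac1{2T^2}+2\Delta\le\frac1{T^2}.\tag{2}$$

**All cells.** Fix the trained rules and $\theta$. In the expert-fed filter, consider $\Phi=W\mathbf 1\{\theta\in V\}$, stopped at expiry or at the end of the interval. It starts at $1$. Given a valid history $H$, its expected increment at step $t$ is $p\,f(\kappa,\theta;H)/W$.

A valid history is exactly $W$ times as likely under the expert-fed filter as under the self-fed one. Indeed, the only difference is that the self-fed filter must draw the label at each check, which contributes the factors $\kappa_{t'}(y_{t'})$. Therefore

$$\mathbb E[\Phi_{\rm end}\mid\text{rules}]=1+p\sum_{\text{cells}}\bar f(\kappa,\theta).$$

If the filter expires with $\theta\in V$, then $\Phi_{\rm end}\ge2^\Lambda$. Apply Markov's inequality, maximize over $\theta$, and sum (2) over the at most $T^2$ cells. This gives the bound $2\cdot2^{-\Lambda}$. ∎

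### A.3 Proof of Theorem 3 (RELAY)

Each of the $D$ phases applies Lemma 5 with $J=w\Lambda^2$, to at most $TL$ training problems in parallel. Take $\beta=\epsilon/(DTL)$. Since $2^\Lambda\le8CT/\epsilon$, the stated counts of rounds and episodes follow. We first analyze the algorithm with exact samples.

Let $\theta^\circ$ attain $\mathrm{opt}(\hat\pi)$, and put $b=\mathbb E\,\mathrm{opt}(\hat\pi)$. The policy $\theta^\circ$ is fixed once training ends. Expectations below are over training and one deployed episode.

At each step, exactly one relay of each level is running. Let $e_d$ be the expected number of steps at which the request entering level $d$ differs from $y_t$. Then $e_0=\mathbb EM(\hat\pi)$.

**The top level.** Take $O(T^2\epsilon^{-2}\log(2|\Pi|))$ samples per cell. Empirical risk minimization then has expected excess risk at most $\epsilon/T$ in each cell, for the loss $\mathbf 1\{\text{the cell is entered},\ \theta(s_t)\ne y_t\}$. Summing over cells gives

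$$e_{D-1}\le b+T\epsilon.\tag{3}$$

**Counting epochs.** Fix a level $d\ge1$. Call a step *dirty* if the request entering level $d$ differs from $y_t$, or if $\theta^\circ(s_t)\ne y_t$. Let $X_j$ be the expected number of level-$d$ epochs with index $j$. Let $Y_j$ be the expected number of dirty steps in those epochs. Then $\sum_jY_j\le e_d+b$.

Let $j<L$. Whether a step is dirty is determined before its level-$d$ check coin is tossed. So the expected number of dirty checks in epochs of index $j$ is $2^{-j}Y_j$.

Suppose that an epoch of index $j$ starts at time $\tau$ and expires without a dirty check. Run the expert-fed version of $F_{d,\tau,j}$ from the same state, with the same fresh coins and transitions. The two runs coincide, because a filter sees requests only at checks. Hence the expert-fed run expires with $\theta^\circ\in V$.

Given the training outcome, the probability that such an epoch starts at time $\tau$ in state $s$ is at most $\rho^\tau_{\hat\pi}(s)\le C\rho^\tau_{\pi^*}(s)$. By Lemma 6, the event in the previous paragraph has probability at most $C2^{1-\Lambda}$.

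Every epoch of index $j+1$ follows an expired epoch of index $j$. Summing over $\tau$ gives

$$X_{j+1}\le2^{-j}Y_j+TC\,2^{1-\Lambda}.\tag{4}$$

**Counting altered requests.** Epoch $0$ checks every step and so alters no request.

For $1\le j<L$, each step whose guess differs from the request is a correction with probability $2^{-j}$. An epoch has at most $\Lambda$ corrections. The expected number of such steps is therefore at most $2^j\Lambda X_j$. The same bound holds for $j=L$, since $T\le2^L$.

By (4) and $2^{L+1}<4T$,

$$e_{d-1}-e_d\le\sum_{j=1}^L2^j\Lambda X_j\le2\Lambda(e_d+b)+8\Lambda CT^22^{-\Lambda}\le2\Lambda(e_d+b+T\epsilon).$$

Thus $e_d+b+T\epsilon$ grows by a factor of at most $2\Lambda+1$ from each level to the one below. With (3),

$$e_0+b+T\epsilon\le2(2\Lambda+1)^{D-1}(b+T\epsilon).$$

Finally, the actual algorithm can be coupled to the exact-sample version except with probability $\epsilon$. This changes each of $\mathbb EM(\hat\pi)$ and $\mathbb E\,\mathrm{opt}(\hat\pi)$ by at most $T\epsilon$, which gives the stated bound. Under (A1), $\mathrm{opt}(\hat\pi)\le T\epsilon$. ∎

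### A.4 Steps Common to the Lower Bounds

**Hiding variables in an MDP.** Each construction has a finite set of hidden states and a map to their visible parts. Neither depends on the secret bits. For each visible value, create $Q$ names for every hidden state with that value. Partition these names uniformly at random into classes of size $Q$, one per hidden state.

On entering a hidden state, emit its visible part and a uniform name from its class. For fixed secret bits and a fixed partition, these pairs are the states of an MDP with a deterministic expert. Conditions (A1) and (A2) carry over if they hold for all policies that see the hidden states.

Treat deployment as episode $N+1$. Since the time is visible, each emission repeats an earlier name with conditional probability at most $N/Q$. Otherwise, by symmetry of the partition, it is uniform over the unused names for its visible value. The whole experiment is therefore within total variation distance $(N+1)NT/Q$ of one in which the names are independent uniform noise.

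This bound holds for every learner. For large enough $Q$, a lower bound for learners that see only visible parts thus transfers with a loss of a factor $2$. From now on we consider such learners, and average over the secret bits.

**The cost of an exam.** In a deployed main episode, the probe time and coin of an exam are independent of its bit, its open flag and the actions taken during it. For an exam of length $\ell$, the expected number of steps at which it is open and $a_t\ne b$ is therefore $\ell\,\mathbb P(\text{open and not passed})$. Each such step has label $b$ with conditional probability at least $1/2$. Hence

$$\mathbb E[\text{mismatches in the exam}]\ge\frac\ell2\,\mathbb P(\text{open and not passed}).\tag{5}$$

**Guessing.** Suppose that $k$ actions are independent of $k$ fair independent bits. By Hoeffding's inequality, they match at least $3k/4$ of the bits with probability at most

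$$e^{-k/8}\le\frac1{4NT}.\tag{6}$$

**Short horizons.** If $B=0$ in either construction, the claimed bound is below $T\epsilon/2$. In that case, use dynamics that ignore actions. With probability $2\epsilon$ all labels of the episode are fresh hidden coins, and otherwise all are $0$. The zero policy satisfies (A1), condition (A2) holds with $C=1$, and every learner makes at least $T\epsilon$ expected mistakes. We may therefore assume $B\ge1$.

### A.5 Proof of Theorem 2 (Goldilocks Lower Bound)

We use the tree. It has at most $T$ nodes, and $B\epsilon+\epsilon/2\le1$.

**Conditions (A1) and (A2).** In a main episode, the policy with the true bits errs only at probes. Its error probability at any step is at most $1/(2B)$, whatever actions are taken. Counting every step of a background episode as an error, its total error probability per step is at most $B\epsilon/(2B)+\epsilon/2=\epsilon$.

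At each time, the number of active hidden states is at most $16T(4k+4)^R\le16Tk^{2R}\le16T^3$. Through background episodes, the expert visits each of them with probability at least $\epsilon/(32T^4)$. Under any policy, all active states together have probability at most $(B+\frac12)\epsilon\le T\epsilon$. The probabilities of idle states do not depend on the policy. So (A2) holds with $C=32T^5$.

**Decoys reveal nothing.** In a background episode, call the entry node and its ancestors *masked*. All other visited nodes, and all nodes of main episodes, are *ordinary*. Because the schedule is in post-order, the whole subtree of an ordinary node is visited and ordinary. That subtree evolves as in a main episode.

The entry node has a uniform open flag. Every other masked node has a uniform flip bit, which is used only once. Every masked node has a uniform sign. We can therefore generate the open flags and the values $b_v\oplus\sigma_v$ of masked nodes directly, as independent fair bits, without changing the law of the observations. The result of a masked exam affects only masked nodes. So masked nodes carry no information about the secret bits.

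**One round uncovers one height.** We may assume that all $R$ releases are used. Define a *blocked* process as follows: for each $j\le R$, ordinary nodes of height $j+1$ are forced closed until release $j$.

Consider the blocked process before release $j$. The labels already released involve only secret bits of heights below $j$. So do all the open flags. The action at a probe of an open exam is a function of the learner's choice and a fresh coin, even when the expert is driving. Hence all probe actions before release $j$ are independent of the bits at heights $j$ and above.

Couple the real and blocked processes until they first differ. A first difference in round $j$ requires an ordinary node of height $j+1$ with at least $3k/4$ passed children, since higher ordinary nodes have only closed children. By (6) and a union bound over episodes and nodes, the processes differ with probability at most $1/4$.

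In the blocked process, nothing observed depends on the root's bit, even after release $R$. So in a deployed main episode of the real process, the root is not passed with probability at least $1/2-1/4=1/4$.

**Failing the root is costly.** Condition on the deployed episode being a main episode. Averaging over the nodes of height $j$, let $p_j$ be the probability of not being passed, and let $q_j$ be the probability of being open and not passed. Then $p_1=q_1$.

An internal node is closed only if more than a quarter of its children are not passed. Markov's inequality gives $p_j\le q_j+4p_{j-1}$. Therefore

$$\frac14\le p_{R+1}\le4^R\sum_{j=1}^{R+1}q_j.$$

The exams at each height have total length $Bk^R$. Using (5), $B\ge T/(2(R+1)k^R)$ and $(R+1)^2\le4^R$,

$$\mathbb EM(\hat\pi)\ge B\epsilon\cdot\frac{Bk^R}2\sum_jq_j\ge\frac{B^2k^R\epsilon}{8\cdot4^R}\ge\frac{T^2\epsilon}{32(16k)^R}.$$

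Appendix A.4 costs a further factor $2$. Some choice of secret bits and partition attains at least the average. ∎

### A.6 Proof of Theorem 1 (Hard Regime)

**(a)** We apply forward training to blocks. Split the horizon into at most $R$ blocks of length at most $\ell=\lceil T/R\rceil$. In round $j$, run the learned policies on the earlier blocks, and then let the expert drive. For block $j$, choose the $\theta\in\Pi$ that minimizes the fraction of episodes containing any disagreement in that block.

By (A1), some $\theta$ has disagreement probability at most $\ell\epsilon$. With $O(\epsilon^{-2}\log(2|\Pi|))$ episodes, the chosen policy has expected disagreement probability at most $(\ell+1)\epsilon$. A policy follows the expert's trajectory until its first mistake, so this is also its probability of erring in the block when it drives. Multiplying by the block lengths and summing proves (a).

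**(b)** We use the ladder. The policy with the true bits errs at each step with probability at most $2B\epsilon/(2B)=\epsilon$, so (A1) holds. There are $2Rk(R+1)\le T^2$ secret bits.

In the blocked process, forbid moves up from track $j$ until release $j$. Before that release, the released labels and the visible tracks depend only on bits of tracks below $j$. The probe actions are therefore independent of the bits on track $j$. By (6), the real and blocked processes differ with probability at most $2RN/(4NT)\le1/4$.

Nothing observed in the blocked process depends on the bits of track $R+1$. By (6) again, a deployed main episode passes at least $3k/4$ exams in some stage on that track with probability at most $1/4$. At most $R$ stages can produce a move up. So with probability at least $1/2$, a real deployed main episode has at least $R$ stages in each of which more than $k/4$ exams are not passed.

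By (5) and $B\ge T/(4Rk)$,

$$\mathbb EM(\hat\pi)\ge2B\epsilon\cdot\frac B2\cdot\frac{Rk}8\ge\frac{T^2\epsilon}{128Rk}.$$

Appendix A.4 completes the proof. ∎

### A.7 Proof of Corollary 4 (Round Complexity)

Here $\Lambda=O(\log T)$. Choose $D=\lfloor\delta\log T/(2\log\log T)\rfloor$. Then

$$8(2\Lambda+1)^{D-1}=T^{\delta/2+o(1)},\qquad w=(\log T)^{2/\delta+o(1)}.$$

With $h=1$, Theorem 3 uses polynomially many episodes and at most $(\log T)^{3+2/\delta+o(1)}$ rounds. With $h=w\Lambda^2+1$, it uses $D$ rounds and $\log N\le(\log T)^{3+2/\delta+o(1)}$. These are the upper bounds in parts 1 and 2.

For both budgets, $k$ is polylogarithmic in $T$. Theorem 2 requires $64(16k)^R\ge T^{1-\delta}$, which gives the lower bounds in parts 1 and 2.

Theorem 1 gives $T^{1-\delta}/(256k)\le R^*\le\lceil2T^{1-\delta}\rceil$ for large $T$, which is part 3.

For part 4, take $D=R$ and $h=w\Lambda^2+1$ in Theorem 3. This gives error $\tilde O(T\epsilon)$ with $\log N=\tilde O(T^{1/R})$. Conversely, by Theorem 2, that error requires $(16k)^R=\tilde\Omega(T)$, and hence $\log N=\tilde\Omega(T^{1/R})$. ∎
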